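# As Good as the Best Mixture: Tight Pathwise Guarantees for Improper Network Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an online scheduler can combine $M$ black-box controllers in a constrained queueing network when nothing is assumed about the traffic. The benchmark is the total delay of the best mixture of the controllers in hindsight, which may be stable even if every controller is unstable. For every non-integer speedup $s>1$, the optimal competitive ratio is $\Theta_s((\log M)^{1/\lfloor s\rfloor})$, with no dependence on the size of the network or the horizon. At speed $1+\varepsilon$ it is $\Theta(\varepsilon^{-2}\log M)$ for large $M$. A second algorithm keeps this worst-case order and comes within a factor $1+\delta$ of the best mixture, unless that mixture's backlog has a peak comparable to the square root of its total cost. Both algorithms combine softmax gradient steps with replays of past schedules.

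## 1 Introduction

Zaki, Mohan, Gopalan and Mannor [1] proposed treating existing schedulers as black boxes and learning a mixture of them by softmax policy gradient. Their simulations show the learner stabilizing a network that no single controller stabilizes, and following arrival rates that change. Their theorem does not cover either phenomenon. It concerns a finite, stationary, discounted model, and its constant depends on the iterates. The objective is also nonconcave [2], and NP-hard to optimize in general MDPs [3].

We ask what can be guaranteed on *every* arrival sequence. The difficulty is that queues remember. After following the wrong controller, the learner holds packets that the right controller has already served and will never schedule again. Some extra capacity is therefore necessary, and we determine what it buys. The optimal competitive ratios for total delay are as follows.

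| Benchmark | Speed $1+\varepsilon$ | Non-integer speed $s$, $k=\lfloor s\rfloor$ |
|---|---|---|
| Best single controller | $\Theta(\varepsilon^{-1}\log M)$ | $\Theta_s((\log M)^{1/k})$ |
| Best mixture | $\Theta(\varepsilon^{-2}\log M)$ for $M\ge\varepsilon^{-12}$ | $\Theta_s((\log M)^{1/k})$ |
| Best closed-loop mixture over $T$ slots | | $\Theta_s((M\log T)^{1/k})$ |

The best mixture can beat the best controller by an unbounded factor, and mixtures form an $(M-1)$-dimensional family. Nevertheless, at a fixed non-integer speed the two benchmarks have the same price. That price follows a staircase: its exponent changes only at integer speeds. On traffic that is not dominated by one burst, the ratio falls to $1+\delta$ (Theorem 2). This gives a pathwise form of the stabilization and tracking observed in [1].

**Related work.** Adversarial network control [4, 5, 6] gives stability or additive bounds under conditions on the traffic. It also treats varying channels, which we do not. Constant ratios with speed augmentation [7] are known for structured scheduling polytopes [8, 9]. Methods for combining online algorithms [10, 11, 12] need to move to another algorithm's state at a controlled cost, which a queueing network does not offer directly. Time sharing [13] needs speed $M$ to reproduce $M$ schedulers. Prediction portfolios [14] address load balancing and completion time. We know of no earlier bound on total delay, relative to the best mixture, that is free of the network, the traffic and the horizon.

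Several of our tools are borrowed. Doubling and slowly moving weights come from [10, 11]. Lemma 1 adapts the augmented entropic projections of [15]. Obtaining convexity from simulated states is in the spirit of [16], and our hierarchy of blocks resembles [17].

## 2 System Setting

There are $N$ fluid queues. The feasible service vectors form a compact, convex, down-closed set $\mathcal S\subset\mathbb R_+^N$ with nonempty interior. An example is the convex hull of the independent sets of an interference graph. Arrivals $a(t)\in\mathbb R_+^N$ are arbitrary.

After seeing $a(t)$, a scheduler of *speed* $s$ chooses $D(t)\in s\mathcal S$. The queues and the total delay are
$$Q(t)=(Q(t-1)+a(t)-D(t))^+,\qquad Q(0)=0,\qquad J_T=\sum_{t\le T}\|Q(t)\|_1 .$$

**Improper learning.** We are given $M\ge2$ controllers. Each runs at speed 1 on a private copy of the network that receives the real arrivals. In slot $t$, controller $m$ reveals its decision $K_m(t)\in\mathcal S$, called its *proposal*. Our upper bounds hold for arbitrary proposals.

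**The mixture class.** For $x\in\mathbb R^M$, write $x\cdot K(t)=\sum_m x_mK_m(t)$. By Lindley's formula, serving $x\cdot K(u)$ in every slot $u$ leaves total backlog
$$f_t(x)=\sum_{i=1}^N\ \max_{1\le r\le t+1}\ \sum_{u=r}^{t}\big(a(u)-x\cdot K(u)\big)_i . \tag{1}$$
This function is convex and is nonincreasing in each coordinate. Let $\mathcal P$ be the probability simplex, and put
$$F_T(p)=\sum_{t\le T}f_t(p),\qquad F_T^*=\min_{p\in\mathcal P}F_T(p).$$

At a vertex $e_m$, $F_T(e_m)$ is the cost of controller $m$ alone. If the controllers ignore the queue lengths, Jensen's inequality shows that $F_T(p)$ is at most the expected cost of the sampled mixture of [1]. In the example of [1] with rates $(0.49,0.49)$, both vertices cost order $T^2$, while $F_T^*$ is of order $T$. Sampled mixtures of controllers that read the *true* state are treated in Section 4.3.

**Competitive ratio.** Let $\rho(M,s)$ be the infimum of all $c$ for which every network has an online scheduler of speed $s$, possibly randomized, with
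$$\mathbb E J_T\le cF_T^*+1$$
for all $T$ and all inputs fixed in advance. Define $\rho_0(M,s)\le\rho(M,s)$ in the same way, with $\min_mF_T(e_m)$ in place of $F_T^*$. Scaling $\mathcal S$ and the inputs scales all costs, so the additive 1 can be ignored in lower bounds.

## 3 Scheduling via Policy Gradients and Replay

### 3.1 The gradient step

Let $\varphi_1,\varphi_2,\dots$ be finite convex functions on $\mathbb R^M$, nonincreasing in each coordinate. Fix $\alpha,\eta>0$ and $\theta_0=0$. We use the implicit update
$$\theta_t=\theta_{t-1}+\eta g_t,\qquad p_t=\operatorname{softmax}(\theta_t),\qquad x_t=(1+\alpha)p_t,\qquad -g_t\in\partial\varphi_t(x_t). \tag{2}$$
These are the optimality conditions for minimizing $\frac{\eta}{1+\alpha}\varphi_t((1+\alpha)p)+\mathrm{KL}(p\|p_{t-1})$ over $\mathcal P$, so a solution exists. The inflation by $1+\alpha$ bounds the total movement of the weights.

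**Lemma 1.** For every $n$ and $p\in\mathcal P$,
$$\sum_{t\le n}\Big[\varphi_t(x_t)+\frac\alpha\eta\|(p_t-p_{t-1})^+\|_1\Big]\le\sum_{t\le n}\varphi_t(p)+\frac{\ln M}{\eta}.$$

*Proof.* Monotonicity gives $g_t\ge0$, so $Z=\sum_mp_{t-1,m}e^{\eta g_{t,m}}\ge1$. Hence $p_{t-1,m}\ge p_{t,m}(1-\eta g_{t,m})$, and
$$\|(p_t-p_{t-1})^+\|_1\le\eta\langle g_t,p_t\rangle.$$
Also $\ln Z\le\eta\langle g_t,p_t\rangle$, because $\mathrm{KL}(p_t\|p_{t-1})\ge0$. Therefore
$$\begin{aligned}\mathrm{KL}(p\|p_t)-\mathrm{KL}(p\|p_{t-1})&=\ln Z-\eta\langle g_t,p\rangle\\&\le\eta\langle g_t,x_t-p\rangle-\alpha\eta\langle g_t,p_t\rangle\\&\le\eta\big(\varphi_t(p)-\varphi_t(x_t)\big)-\alpha\|(p_t-p_{t-1})^+\|_1 .\end{aligned}$$
Sum over $t$ and use $\mathrm{KL}(p\|p_0)\le\ln M$. ∎

### 3.2 Replaying past schedules

To *replay date $u$ with weight $v\in\mathbb R_+^M$* is to add $v\cdot K(u)$ to the service in some slot $t\ge u$. This uses $\|v\|_1$ units of speed and may be spread over several slots. Let $y_\tau(u)$ be the total weight with which date $u$ has been replayed by the end of slot $\tau$.

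View the fluid as a continuum of particles. A particle is *gone at $t$ under $x$* if it has left by the end of slot $t$ when the service is $x\cdot K(\cdot)$ and each queue is last-in-first-out (LIFO). The particles still present have measure $f_t(x)$.

A particle that arrived in slot $r$ is *covered at $\tau$* if, for some $x\ge0$ and $t\in[r,\tau]$, it is gone at $t$ under $x$ and $y_\tau(u)\ge x$ for all $u\in[r,t]$.

**Lemma 2.** $\|Q(\tau)\|_1$ is at most the measure of the particles that have arrived and are not covered at $\tau$.

*Proof.* Replays of dates $u\ge r$ take place in slots $\ge r$. So, by Lindley's formula, $Q(\tau)$ is at most the backlog of an auxiliary system that serves $y_\tau(u)\cdot K(u)$ in each slot $u\le\tau$. Run that system in LIFO order. A particle then leaves as soon as the service offered from its arrival slot onward reaches the amount of fluid that arrived after it. Whether it has left by $t$ thus depends monotonically on the service in $[r,t]$, and on no other service. Every covered particle has therefore left. ∎

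**Algorithm 1 (Replay-PG, speed $k+\varepsilon$).** Set
$$\alpha=\frac\varepsilon3,\qquad V=\frac{8\ln M}{\varepsilon},\qquad b=\lceil V^{1/k}\rceil,\qquad \sigma=\Big\lceil\frac{18kb}\varepsilon\Big\rceil,\qquad\zeta=\Big\lceil\frac{3k}\varepsilon\Big\rceil .$$
Let $\Gamma=2\sigma$ if $k=1$, and $\Gamma=3k\zeta\sigma$ otherwise. Let $C_n=4^n/(6k\Gamma)$.

1. **Phases.** Slot $t$ belongs to phase $\min\{n\ge0:F_t^*\le C_n\}$. In phase $n$, run (2) afresh with $\varphi_t=f_t$ and $\eta=\ln M/C_n$. In slot $t$, serve $x_t\cdot K(t)$.

2. **Blocks.** Split each phase greedily into maximal *level-1 blocks* in which $\sum\|(x_t-x_{t-1})^+\|_1\le b$, omitting the block's first slot from the sum. Put $v_t=x_t$ in that first slot, and $v_t=(x_t-x_{t-1})^+$ otherwise. A level-$(j+1)$ block consists of $b$ consecutive level-$j$ blocks, or fewer at the end of a phase. A block *closes* in the slot after its last one. When a block $I$ of level $j\in[1,k-1]$ closes, compute $p_I\in\arg\min_{p\in\mathcal P}\sum_{u\in I}f_u(p)$.

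3. **Sweeps.** A *sweep* replays dates backward with a fixed weight, at $1/\sigma$ dates per slot.
   - In each slot $t$, start a level-0 sweep of weight $v_t$ from date $t-1$.
   - When a block $I$ of level $j\in[1,k-1]$ closes, start a level-$j$ sweep of weight $p_I$ from the date preceding $I$.
   - A level-$j$ sweep belongs to the level-$(j+1)$ block containing its slot $t$ or its block $I$. If $j<k-1$, abandon the sweep when that block closes. If $j=k-1$, keep it, but halve its rate for each increment of the phase index past its own.

4. **Stacks.** Each level $j\in[1,k-1]$ has a stack. When a level-$j$ block $I$ closes, push its dates, each with weight $p_I$. Each stack replays $1+1/\zeta$ dates per slot, most recent first.

**Theorem 1 (Upper bound).** For every integer $k\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 has speed $k+\varepsilon$ and satisfies $J_T\le24k\Gamma F_T^*+1$ on every input. Consequently
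$$\rho(M,k+\varepsilon)=O\big(k^4\varepsilon^{-2}(\varepsilon^{-1}\ln M)^{1/k}\big),\qquad\rho(M,1+\varepsilon)=O(\varepsilon^{-2}\ln M).$$
Moreover, $\rho_0(M,1+\varepsilon)=O(\varepsilon^{-1}\ln M)$.

*Proof.* Apply Lemma 1 to any initial segment of phase $n$, with $p$ minimizing $F_t$ at the segment's last slot. This gives
$$\sum f_t(x_t)\le2C_n,\qquad\sum\|(x_t-x_{t-1})^+\|_1\le V, \tag{3}$$
where the second sum omits the phase's first slot. Each new level-1 block within a phase accounts for movement greater than $b$. Since $V\le b^k$, a phase has at most $b^{k-1}$ level-1 blocks. So the level-$k$ blocks are exactly the phases.

*Speed.* Step 1 uses $1+\varepsilon/3$, and the stacks use at most $k-1+\varepsilon/3$. The sweeps belonging to one block have total weight at most $3b$. At each level below $k$, only one block has running sweeps, and the rates at the top level decay geometrically. Sweeps therefore use at most $3(k+1)b/\sigma\le\varepsilon/3$.

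*Delay of one particle.* Fix $T$, lying in phase $L$, and a particle arriving in slot $r\le T$. Let $t\in[r,T]$ be the first slot at which the particle is gone under $x_t$ and also under $p_I$, for every block $I\ni t$ of level $1,\dots,k-1$ that closes by slot $T$. Let $n$ be the phase of $t$. If there is no such slot, put $t=T+1$ and $n=L$. Write $d=t-r$.

We claim that the particle is uncovered in at most $2^{L-n}\Gamma d$ slots of $[r,T]$. This is clear if $d=0$ or $r+2^{L-n}\Gamma d>T$, so assume otherwise.

Let $t_0=t$, and let $t_j\le\infty$ be the last slot of the level-$j$ block containing $t$. Take the least $j\ge0$ such that $j=k-1$ or $t_{j+1}\ge t_j+\sigma d$. Then $t_j-r\le k\sigma d$.

Suppose $j=0$, and let $f$ be the first slot of the level-1 block containing $t$. The sweeps started in this block during $(r,t]$ each need at most $\sigma d$ slots at full rate to replay date $r$. By the choice of $j$, none is abandoned first. They have all done so by slot $t+2^{L-n}\sigma d$. By then,

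- a date $u\in[r,t]$ with $u\ge f$ has received weight at least $x_u+\sum_{u<t'\le t}v_{t'}\ge x_t$;
- a date $u\in[r,f)$ has received weight at least $\sum_{f\le t'\le t}v_{t'}\ge x_t$.

So the particle is covered.

Suppose $j\ge1$, and let $I$ be the level-$j$ block containing $t$. It closes by slot $T$, since $t_j\le r+k\sigma d<T$. In the same way as above, its sweep gives weight $p_I$ to all dates $\ge r$ that precede $I$, by slot $t_j+2^{L-n}\sigma d$.

Now suppose a date $\ge r$ of $I$ is unfinished at the end of slot $t_j+\ell$. Then stack $j$ has spent $\ell$ full slots on dates in $[r,t_j+\ell-1]$, each of which is pushed at most once. Hence $(1+1/\zeta)\ell<t_j+\ell-r$, that is, $\ell<\zeta(t_j-r)$.

In either case the particle is covered by slot $r+2^{L-n}\Gamma d$, which proves the claim.

*Summation.* In each of the $d$ slots $u\in[r,t)$, the particle is present under $x_u$ or under some $p_I$ with $u\in I$. The blocks of one level in phase $n'$ satisfy $\sum_I\sum_{u\in I}f_u(p_I)\le C_{n'}$, by the optimality of $p_I$. Together with (3), the integral of $d$ over all particles with a given $n$ is at most
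$$\sum_{n'\le n}(k+1)C_{n'}\le3kC_n.$$
Lemma 2 now gives
$$J_T\le\sum_{n\le L}2^{L-n}\,\Gamma\cdot3kC_n\le6k\Gamma C_L\le24k\Gamma F_T^*+1 .$$

*Single controllers.* Take $k=1$ and define the phases through $\min_mF_t(e_m)$. Put $\ell_{t,m}=f_t(e_m)$. Replace (2) by $x_t=p_t\propto p_{t-1}e^{-\eta\ell_t}$, with normalizing constant $z_t\le1$. Then
$$\|(p_t-p_{t-1})^+\|_1\le1-z_t\le-\ln z_t.$$
Convexity and $\mathrm{KL}(p_t\|p_{t-1})\ge0$ give $\eta f_t(p_t)\le\eta\langle p_t,\ell_t\rangle\le-\ln z_t$. Within phase $n$ we have $\prod z_t\ge e^{-\eta C_n}/M=M^{-2}$. Thus (3) holds with $V=2\ln M$, and the rest of the proof is unchanged. ∎

### 3.3 Matching the best mixture

We now remove the worst-case factor on ordinary traffic. Let
$$\nu=\max_{d\in\mathcal S}\|d\|_1,\qquad\mu=\min_i\max_{d\in\mathcal S}d_i>0.$$

**Algorithm 2 (speed $1+\varepsilon$).** Set
$$\alpha=\frac\varepsilon2,\qquad\gamma=\frac\delta{163},\qquad V=\frac{6\ln M}{\gamma\alpha},\qquad\Lambda=\frac{48V}{\gamma\alpha},\qquad\kappa^2=\frac{\gamma^3\alpha^3\mu^2}{1024\,\nu V^2}.$$
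Let $C_n=16^n$, $B_n=\kappa\sqrt{C_n}$ and $\psi_n(z)=z+\Lambda(z-B_n)^+$.

1. **Phases.** The phase of slot $t$ is the least $n\ge0$ with $\min_{p\in\mathcal P}\sum_{u\le t}\psi_n(f_u(p))\le C_n$. In phase $n$, run (2) afresh with $\varphi_t=\psi_n\circ f_t$ and $\eta=\ln M/(\gamma C_n)$. Put $v_t=x_t$ in the phase's first slot, and $v_t=(x_t-x_{t-1})^+$ otherwise. Let $\Delta_t=\|v_t\|_1$.

2. **Tickets.** New fluid is *open*. In slot $t$, issue a ticket $v_t\cdot K(u)$ dated $u$ for each $u<t$, and a ticket $x_t\cdot K(t)$ dated $t$. In each queue, a ticket takes as much as it can of the open fluid that arrived by its date, youngest first. Taken fluid is no longer open. Fluid taken by the ticket dated $t$ is served at once.

3. **Debts.** The fluid taken by a ticket dated $u<t$ forms a *debt*. Its *weight* $w$ is its total mass, its *window* is $[u,t-1]$, and its *size* is $\min(\Delta_t,w/\mu)$. Process $\alpha$ units of size per slot, in decreasing order of weight over size. Processing a fraction of a debt serves that fraction of its fluid.

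A debt's vector lies in $\mathcal S$ multiplied by its size, so the speed is $1+2\alpha=1+\varepsilon$.

**Theorem 2 (Near-exact matching).** Let $\varepsilon,\delta\in(0,1]$ and $c=\kappa\sqrt\gamma$. For every input, every $T$ and every $p\in\mathcal P$, Algorithm 2 satisfies
$$J_T\le(1+\delta)\Big[F_T(p)+\Lambda\sum_{t\le T}\Big(f_t(p)-c\sqrt{F_T(p)}\Big)^+\Big]+1 .$$

Here $\Lambda=O(\delta^{-2}\varepsilon^{-2}\ln M)$. For fixed $\delta$, the ratio is therefore always $O(\varepsilon^{-2}\ln M)$. It is $1+\delta$ whenever the mixture's peak backlog is at most $c\sqrt{F_T(p)}$.

*Proof.* Let $h_t$ be the mass of open fluid at the end of slot $t$. Then $J_T$ is $\sum_{t\le T}h_t$ plus the outstanding debt weight summed over slots.

*Open fluid.* We first show that $h_t\le f_t(x_t)$. Fix a queue with open fluid, and let $r$ be the earliest arrival slot of that fluid. Every ticket dated $\ge r$ was used in full in this queue, on fluid that arrived in slots $\ge r$. No ticket dated before $r$ took such fluid. The tickets dated $u$ sum to at least $x_t\cdot K(u)$. So the open mass is at most the term with index $r$ in (1).

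Lemma 1 now gives, over any initial segment of phase $n$,
$$\sum\psi_n(h_t)\le2C_n,\qquad\sum\Delta_t\le V,\qquad\sum h_t\le\sum\psi_n(f_t(p))+\gamma C_n. \tag{4}$$

*Debts.* The order in Step 3 minimizes the outstanding weight at every time. Indeed, for each threshold it minimizes the remaining size of the debts whose weight-to-size ratio exceeds the threshold. Integrating over thresholds gives the weight. It therefore suffices to exhibit one processing plan.

Let $T$ lie in phase $L$. Give the debts created in phase $n=L-j$ two channels, each of capacity $\beta=\alpha2^{-j-2}$ per slot. These capacities sum to at most $\alpha$.

Consider the slots $u\le T$ up to the end of phase $n$. Call such a slot *heavy* if $h_u>2B_n$, and *light* otherwise. Since $\psi_n\le\psi_{n'}$ for $n'\le n$, (4) gives
$$\sum_uh_u\le3C_n,\qquad\sum_{u\text{ heavy}}h_u\le6C_n/\Lambda.$$
A debt's fluid was open throughout its window. Hence
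$$\text{the debts whose windows contain }u\text{ have total weight at most }h_u. \tag{5}$$
Write $\ell$ for the length of a debt's window, and put $\ell_0=4B_n/(\gamma\mu\beta)$.

The first channel takes the debts with $\ell\le\ell_0$, and those whose windows are at least half heavy. Debts created in slot $t$ receive capacity $\beta\Delta_t/V$ and are processed in increasing order of $\ell$. There is at most one for each $\ell$, of size at most $\Delta_t$. So each is outstanding for at most $\ell V/\beta$ slots.

Since $w\le\nu\Delta_t$, the debts with $\ell\le\ell_0$ have $\sum w\ell\le\nu V\ell_0^2$. By (5), the others have $\sum w\ell\le12C_n/\Lambda$. The cost of this channel is at most
$$\frac V\beta\Big(\nu V\ell_0^2+\frac{12C_n}\Lambda\Big)=\gamma(8^j+2^j)C_n.$$

The second channel takes the remaining debts, in order of creation. Each of their windows has more than $\ell_0/2$ light slots. Consider those created in slots $t_0,\dots,t_0+\lfloor\ell_0/2\rfloor$. Their windows all contain the last light slot before $t_0$. By (5), their total weight is at most $2B_n$, so their total size is at most $2B_n/\mu\le\beta\ell_0/2$.

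The channel can process that much in any such run of slots. Its workload therefore never exceeds $2B_n/\mu$, and each debt is outstanding for at most $2B_n/(\mu\beta)=\gamma\ell_0/2$ slots. By (5), the total weight of these debts is at most $3C_n/\ell_0$. The channel costs at most $2\gamma C_n$.

Phase $n$ thus contributes at most $4\gamma8^jC_n=4\gamma2^{-j}C_L$. All debts together cost at most $8\gamma C_L$.

*Total.* Write $F=F_T(p)$, and let $\Psi\ge F$ be the bracket in the theorem. By (4), phases with $C_n<\gamma F$ contribute at most $3\gamma F$ to $\sum h_t$. The other phases have $B_n\ge c\sqrt F$, and contribute at most $\Psi+2\gamma C_L$.

If $L\ge1$, then either $C_{L-1}<\gamma F$, or $C_{L-1}<\sum_{t\le T}\psi_{L-1}(f_t(p))\le\Psi$. So $C_L\le1+16\Psi$ in all cases. Hence $J_T\le(1+163\gamma)\Psi+10\gamma$. ∎

**Corollary 1 (Stabilization).** Suppose the arrivals are bounded and $F_T(p)/T\to\bar J<\infty$ for some $p$. Then Algorithm 2 satisfies $\limsup J_T/T\le(1+\delta)\bar J$, whether or not any single controller is stable.

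*Proof.* Suppose $\|a(t)\|_1\le A$, and drop the argument $p$. The backlog rises by at most $A$ per slot, so
$$f_t^2/(2A)\le F_t-F_{t-\lceil f_t/A\rceil}.$$
This first gives $f_t=O(\sqrt t)$. The right side is then $o(t)$, so $\max_{t\le T}f_t=o(\sqrt T)$. If $\bar J>0$, the sum in Theorem 2 eventually vanishes. If $\bar J=0$, it is at most $F_T=o(T)$. ∎

**Corollary 2 (Tracking).** For a known horizon $T$, Theorems 1 and 2 hold against time-varying mixtures that change at most $S$ times, with $\ln M$ replaced by $(S+1)\ln(MT)$.

*Proof.* Use as controllers all splicings of the $M$ proposal sequences with at most $S$ switches. There are at most $(MT)^{S+1}$. A mixture with $S$ changes is a fixed mixture of these, with product weights. ∎

**Whole packets.** Suppose $\mathcal S$ is the convex hull of a down-closed family of 0/1 schedules, and one schedule must be used per slot. Run a speed-$(1+\varepsilon)$ algorithm on $\mathcal S/(1+\varepsilon)^2$, and independently sample schedules $\hat D(t)$ with means $(1+\varepsilon)D(t)$. Then $\mathbb E e^{\varepsilon(D_i-\hat D_i)}\le1$. Doob's inequality gives $\mathbb E\max_r\sum_{u=r}^t(D_i(u)-\hat D_i(u))\le1/\varepsilon$. So sampling adds at most $N/\varepsilon$ to the expected backlog in each slot.

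## 4 Lower Bounds

In both constructions, $\mathcal S$ is the down-closed convex hull of finitely many schedules. We may assume that in each slot the scheduler divides at most $s$ units of time among these schedules, since extra service never increases a queue.

### 4.1 Every speed

**Theorem 3 (Staircase).** Let $k\ge1$ be an integer and $k\le s<k+1$. There is $c_s>0$ such that $\rho_0(M,s)\ge c_s(\ln M)^{1/k}$ for all sufficiently large $M$. Hence, for non-integer $s>1$, both $\rho_0(M,s)$ and $\rho(M,s)$ are $\Theta_s((\ln M)^{1/\lfloor s\rfloor})$.

The idea is to run traffic on $k+1$ time scales. The right controller serves all scales at once, while an online scheduler needs almost a full unit of speed for each.

*Proof.* Let $\chi=k+1-s$. For an integer $H\ge1$, put
$$q=\lceil4k(k+1)/\chi\rceil,\qquad R=\lceil4(k+1)/\chi\rceil H,\qquad T_0=R^{k+1}.$$
For $j=0,\dots,k$, partition $[1,T_0]$ into *level-$j$ intervals* of length $R^j$. The *parent* of an interval is the one of the next level containing it. At level $k$, the parent is $[1,T_0]$.

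Set $q_I=1$ for intervals $I$ of level 0, and $q_I=q$ otherwise. Give each $I$ an independent uniform label $\omega_I\in\mathbb Z/q_I\mathbb Z$. Let $\omega_{<t}$ list the labels of the intervals that end before slot $t$.

*Network.* For each interval $I$ with first slot $f$, each possible value $h$ of $\omega_{<f}$, and each $c\in\mathbb Z/q_I\mathbb Z$, there is a queue $(I,h,c)$.

For each labeling $\omega$ and slot $t$ there is a schedule $K_\omega(t)$. For every $I$ with $f\le t<f+q_I|I|$, it serves the queue
$$\big(I,\ \omega_{<f},\ \omega_I+\lfloor(t-f)/|I|\rfloor\big)$$
at rate $1/|I|$. The controllers are the timetables $K_\omega(\cdot)$. There are at most $q^{2R^k}$ of them.

*Traffic.* In slot $f$, one unit arrives at each of the $q_I$ queues $(I,\omega_{<f},\cdot)$, where $\omega$ is the true labeling. The input through slot $t$ reveals only $\omega_{<t}$.

The controller $K_\omega$ clears level 0 at once, and pays at most $q^2|I|$ for each other interval. Its total cost is at most $kq^2T_0$.

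*Critical queues.* Call $(I,\omega_{<f},\omega_I)$ the *critical queue* of $I$. No schedule serves the critical queues of two disjoint intervals.

To see this, let $I$ end before $I'$ begins, and suppose $K_{\omega'}(t)$ serves the critical queue of $I'$. Then $t$ lies after $I$, and $\omega'_I=\omega_I$. So if the schedule serves a queue of $I$ at all, it uses a nonzero offset from $\omega_I$ and misses the critical one.

*Counting.* Retain an interval unless it is among the last $H$ children of its parent. The retained intervals have total length $(k+1)(1-H/R)T_0$.

For a retained $I$, let its *window* be the $H|I|$ slots that follow it. At level 0, include the slot $I$ itself. The window lies inside the parent of $I$. Therefore distinct nested retained intervals have disjoint windows.

Let $E_I$ be the time spent during the window on schedules serving the critical queue of $I$. Disjoint intervals use different schedules, and nested ones use different slots. Thus
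$$\sum_IE_I\le sT_0.$$

For $I$ of positive level, let $E'_I$ be the time spent on such schedules during $I$ itself. Put $E_I'=0$ at level 0. Decisions made during $I$ are independent of $\omega_I$, and a schedule serves at most one queue of $I$. Hence $\mathbb EE'_I\le s|I|/q$.

The critical queue holds at least $1-(E_I+E'_I)/|I|$ in each of the $H|I|$ slots after $I$. Summing over retained intervals,
$$\mathbb EJ_{T_0}\ge HT_0\Big[(k+1)\Big(1-\frac HR\Big)-s-\frac{ks}q\Big]\ge\frac{\chi HT_0}2 .$$

So $\rho_0(M,s)\ge\chi H/(2kq^2)$ whenever $q^{2R^k}\le M$, padding the menu with duplicates. The largest admissible $H$ is $\Theta_s((\ln M)^{1/k})$. The matching upper bound is Theorem 1. ∎

### 4.2 Speeds close to one

**Theorem 4 (The price of mixing).** For $\varepsilon\le1/32$, we have $\rho_0(M,1+\varepsilon)=\Theta(\varepsilon^{-1}\ln M)$. If also $M\ge\varepsilon^{-12}$, then $\rho(M,1+\varepsilon)=\Theta(\varepsilon^{-2}\ln M)$. In particular, no finite ratio is possible at speed 1.

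*Proof.* The upper bounds are in Theorem 1. For the lower bounds, let $\lambda\in[16\varepsilon,1]$. Let $A$ be an $R\times M$ sign matrix whose columns have convex hull containing $[-\lambda,\lambda]^R$. We show that the ratio is at least $R\lambda/(64\varepsilon)$.

Put $T=\lfloor R\lambda/(4\varepsilon)\rfloor$ and $W=2T$. There are *fast* queues $X_r,Y_r^\pm,Z$ and *slow* queues $U_r^\pm$, for $r\le R$. The schedules are
$$\{X_r,U_r^\pm\},\qquad\{Y_r^\pm,U_r^\pm\}\ \text{(equal signs)},\qquad\{Z\}.$$
Fast queues are served at rate $W$, and slow queues at rate 1.

Draw $\omega\in\{\pm1\}^R$ uniformly. The arrivals are:

- in slot $2r-1$, mass $W$ at $X_r$ and mass $(1+\lambda)/2$ at each of $U_r^\pm$;
- in slot $2r$, mass $W$ at $Y_r^{-\omega_r}$;
- in every slot after $2R$, mass $W$ at $Z$.

Controller $m$ proposes $\{X_r,U_r^{A_{rm}}\}$ in slot $2r-1$. In all other slots it proposes the schedule that serves the new fast arrival.

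A mixture with $Ap=\lambda\omega$ clears $U_r^{\omega_r}$ in slot $2r-1$. It leaves $\lambda$ in the other slow queue and clears that in slot $2r$. So $F_T(p)=R\lambda$.

Call service time *idle* to the extent that the schedule's fast queue has nothing to send. When both schedules for $X_r$ are used in a slot, divide the idle time proportionally. Each slot brings one time unit of fast work, and the fast backlog never exceeds $J_T$. So the idle time through slot $t\le T$ is at most $\varepsilon t+J_T/W$.

The queue $U_r^{\omega_r}$ receives non-idle time only together with $X_r$. In slot $2r-1$ this time has expectation at most $1/2$, since $\omega_r$ is not yet known. In later slots it is at most the backlog left in $X_r$ divided by $W$. These leftovers, divided by $W$, sum over $r$ to at most $J_T/W$. Therefore, for $2R\le t\le T$,
$$\mathbb E\|Q(t)\|_1\ge\frac{R\lambda}2-\varepsilon t-\frac{2\,\mathbb EJ_T}W\ge\frac{R\lambda}4-\frac{\mathbb EJ_T}T .$$
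There are at least $R\lambda/(8\varepsilon)$ such slots. Summing gives $\mathbb EJ_T\ge R^2\lambda^2/(64\varepsilon)$, as claimed.

For $\rho_0$, take $\lambda=1$ and $R=\lfloor\log_2M\rfloor$, with every sign vector among the columns. The mixture $p$ can then be a single controller.

For $\rho$, take $\lambda=16\varepsilon$ and $R=\lfloor\ln M/(16\lambda^2)\rfloor$. It remains to find $A$. Sharper statements about random sign polytopes appear in [18], but the following argument suffices.

Fix $g\ne0$, and let
$$G_g=\{h\in\{\pm1\}^R:\langle g,h\rangle\ge\lambda\|g\|_1\}.$$
Consider independent signs with means $2\lambda\operatorname{sign}(g_r)$. Under this law, $\langle g,h\rangle/\|g\|_1$ is at most 1 and has mean $2\lambda$, so $G_g$ has probability at least $\lambda$. The density of this law with respect to the uniform law has second moment at most $(1+4\lambda^2)^R\le M^{1/4}$. By Cauchy–Schwarz, $G_g$ has uniform probability at least $\lambda^2M^{-1/4}$.

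Halfspaces in $\mathbb R^R$ have VC dimension $R+1$. By the Sauer–Shelah lemma there are at most $(2^R+1)^{R+1}\le2^{(R+1)^2}$ distinct sets $G_g$. Using $\ln M\le8M^{1/8}$ and $M\ge\lambda^{-12}$,
$$(R+1)^2\le M^{1/4}\lambda^{-4}\le\lambda^2M^{3/4}.$$
A union bound shows that $M$ uniform columns meet every $G_g$ with positive probability. The support function of their convex hull then dominates $\lambda\|g\|_1$, so the hull contains $[-\lambda,\lambda]^R$. ∎

### 4.3 Closed-loop mixtures

Let the controllers be functions of the queue state and the time. The *closed-loop mixture* $\pi_p$ of [1] draws a controller from $p$ independently in each slot and applies it to the actual state. For this class, dependence on the horizon is unavoidable.

**Theorem 5 (Closed-loop mixtures).** Fix a non-integer $s>1$ and $M\ge2$. For all sufficiently large known horizons $T$, the optimal competitive ratio against $\min_p\mathbb EJ_T(\pi_p)$ is $\Theta_s((M\ln T)^{1/\lfloor s\rfloor})$.

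*Proof.* For the upper bound, simulate $\pi_{p'}$ for every $p'\in\mathcal P$ whose coordinates are multiples of $1/G$, where $G=M^2T$. There are at most $(G+1)^{M-1}$ of these. Apply Theorem 1 with these simulations as the controllers.

Given $p$, round down all coordinates except a largest one, which takes the remainder. This gives a grid point with $p'\le(1+1/T)p$. Every sequence of $T$ draws is then at most $e$ times as likely under $p'$ as under $p$. Hence $\mathbb EJ_T(\pi_{p'})\le e\,\mathbb EJ_T(\pi_p)$.

For the lower bound, put $n=\lfloor T/2\rfloor$ and $G=\lfloor n^{1/3}\rfloor$. At least $M'=\lfloor(G/M)^{M-1}\rfloor$ points of $\mathcal P$ have coordinates that are multiples of $1/G$. Take the instance of Theorem 3 for $M'$ controllers, and assign distinct grid points to its timetables. Its length $T_0$ is polylogarithmic in $T$. Start it after slot $n$.

Add $M$ counter queues, each with its own schedule that serves it at rate $\xi=1/(MT^2)$. In each of the first $n$ slots, mass $\xi$ arrives at every counter, and controller $m$ serves counter $m$. The counters then record how often each controller was drawn. Afterwards, every controller reads these frequencies, rounds them to the nearest multiples of $1/G$, and follows the timetable assigned to the result (any timetable, if none is assigned).

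Let $p$ be the grid point of the true labeling. By Hoeffding's inequality, the rounding fails with probability at most $2Me^{-n/(2G^2)}$. A failure costs at most a polynomial in $T$, and the counters cost at most 1. Hence $\mathbb EJ_T(\pi_p)\le kq^2T_0+2$ for large $T$.

The first $n$ slots reveal nothing about the labeling, and the new schedules serve no critical queue. The online scheduler therefore still pays at least $\chi HT_0/2$ in expectation. Since $\ln M'=\Theta(M\ln T)$, the result follows. ∎

## 5 Conclusion

With a small speedup, a scheduler can compete with the best mixture of its controllers on every sample path. The worst-case price is logarithmic in the number of controllers, and nearly vanishes on traffic with a finite long-run average backlog. Each further unit of speed lowers the exponent of that logarithm, and Theorem 3 shows that these exponents are optimal.

Some cases remain open. At an integer speed $k\ge2$, our bounds only place the exponent between $1/k$ and $1/(k-1)$. For $M<\varepsilon^{-12}$, we have not determined the exact dependence on $\varepsilon$. Replay also relies on a fixed schedule set and single-hop traffic, so varying channels and multi-hop networks need further ideas.

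## References

[1] M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Better than the best: Gradient-based improper reinforcement learning for network scheduling. arXiv:2105.00210, 2021.

[2] M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Improper reinforcement learning with gradient-based policy optimization. arXiv:2102.08201, 2021.

[3] E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, N. Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

[4] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

[5] Q. Liang, E. Modiano. Minimizing queue length regret under adversarial network models. *POMACS*, 2018.

[6] J. Huang, L. Golubchik, L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.

[7] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 2000.

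[8] S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM*, 2018.

[9] Q. Chen, S. Im, A. Petety. Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020, 2024.

[10] Y. Azar, A. Broder, M. Manasse. On-line choice of on-line algorithms. *SODA*, 1993.

[11] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[12] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. arXiv:2304.01781, 2023.

[13] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[14] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Algorithms with prediction portfolios. *NeurIPS*, 2022.

[15] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

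[16] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

[17] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

[18] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
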